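# A sharp width law for learning higher-order statistics in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardone, Merger and Goldt showed that a one-neuron denoiser, trained by online projected SGD with small steps, needs about $d^{k-1}$ samples to learn a statistic of order $k$ in dimension $d$. We determine how this threshold depends on the architecture. For denoisers with an orthonormal bottleneck of width $m$ followed by an arbitrary inner network, the threshold is
$$n^*=d^{k-1}/m^{k/2-1}$$
up to factors $d^{o(1)}$, for every $k\ge3$. An explicit inner network attains it with projected SGD at a constant step size, from a random initialisation. No fixed inner network does better under a mild bound on the steps. For $m\le d^{2/(k+2)}$, the lower bound holds for all step sizes and for inner networks trained by any optimiser. The law runs from $d^{k-1}$ at $m=1$ to the conjectured computational limit $d^{k/2}$ at nearly full width. For the fourth cumulant it reads $d^3/m$.

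## 1 Introduction

Diffusion models tend to fit the covariance of their data before its higher-order cumulants. Bardone, Merger and Goldt [1] quantified this for a denoiser with one hidden unit. Their central result (Propositions 4.3 and 4.4 of [1], building on [2]) is that projected SGD (pSGD) finds a hidden non-Gaussian direction after $d^{k^*-1}$ samples, up to logarithms. Here $k^*$ is their *diffusion information exponent*. For $k^*\ge 3$, the negative half assumes a step size $O(1/\sqrt{nd})$ for a run of $n$ steps. They study width and depth numerically, and they expect that smoothing the loss would lower the threshold to $d^{k^*/2}$.

How much of this barrier is due to the single neuron? The endpoint $d^{k/2}$ can be reached by changing the algorithm. Known methods include partial traces [3], smoothing [4, 5], and Langevin dynamics with averaging [6]. For diffusion models and even $k$, Wang [7] reaches it with a two-stage learner that reuses data. Low-degree and statistical query bounds suggest that efficient methods cannot in general do better [7, 8].

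These results leave open what SGD can achieve at a given width. The closest lower bound is that of Barzilai and Shamir [9], for unconstrained SGD on supervised problems. With a signal of order $k$, their general theorem gives about $(d/m)^{k-1}$ steps, for $m\lesssim\sqrt d$ and under conditions on the gradients and the step size. This is smaller than $n^*$ by a factor $m^{k/2}$.

Our **main theoretical results** are the following.

1. A denoiser of bottleneck width $m$ recovers the hidden direction from $\omega(n^*\log^2d)$ samples, with no smoothing, averaging or data reuse (Theorem 1).
2. With $d^{-\epsilon}n^*$ samples, the overlap stays at its initial scale for every fixed inner network with steps clipped at $1/d$. For $m\le d^{2/(k+2)}$, the same holds for adaptively trained inner networks and unrestricted steps (Theorem 2).
3. Without an inner layer that couples the neurons, the barrier $d^{k-1}$ persists at every width $m\le d^{1-\epsilon}$, for odd activations and small steps (Proposition 3).

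The main technical step is in the lower bound. We measure the overlap vector by its inner product with an independent copy of the training run. The resulting **replica norm** gives the sharp power of $m$, which the Euclidean norm misses.

## 2 Setup for the analysis

### 2.1 Denoising diffusion and input distribution

Fix a diffusion time $t>0$. A noised input is $x=e^{-t}x^{\rm clean}+\sqrt{\Delta_t}\,z$, where $\Delta_t=1-e^{-2t}$ and $z\sim\mathcal N(0,I_d)$. A score model $S$ has loss $\frac12\mathbb E|S(x)+z/\sqrt{\Delta_t}|^2$.

As in Section 4.1 of [1], the data are standard Gaussian except along an unknown unit vector $v$. Thus
$$x=yv+x^\perp,\qquad x^\perp\sim\mathcal N(0,I-vv^\top),$$
where $y$ is independent of $x^\perp$ and has a fixed sub-Gaussian law. With $h_j$ the monic Hermite polynomials, set
$$\kappa_j=\mathbb E\,h_j(y),\qquad k=\min\{j\ge1:\kappa_j\ne0\}.$$
We assume $3\le k<\infty$. Every activation has $k^*\ge k$, with equality when the relevant Hermite coefficient of its effective nonlinearity is non-zero. The cumulant spike of [1] has $k=4$.

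### 2.2 Denoiser and learning algorithm

We study
$$S(x)=-x-W^\top g(Wx),\qquad W\in\mathbb R^{m\times d},\quad WW^\top=I_m,$$
with an *inner network* $g:\mathbb R^m\to\mathbb R^m$. Following [1], we integrate out $z$ by Stein's lemma. Up to a constant, the loss is then $\mathbb E\,\ell(Wx)$, where
$$\ell(\xi)=\tfrac12|g(\xi)|^2+\xi\cdot g(\xi)-\operatorname{div}g(\xi).$$
Write $F=-\nabla\ell$.

Training starts from a uniformly random $W_0$. At step $\tau$ we draw a fresh $x_\tau$, put $\xi_\tau=W_\tau x_\tau$ and $\bar x_\tau=(I-W_\tau^\top W_\tau)x_\tau$, and update
$$\tilde W=W_\tau+f_\tau\bar x_\tau^\top,\qquad W_{\tau+1}=(\tilde W\tilde W^\top)^{-1/2}\tilde W.\tag{1}$$
Online pSGD with step size $\eta$ is the choice $f_\tau=\eta F(\xi_\tau)$. For $m=1$ and $g=\sigma$, this is the algorithm of [1], and $F$ is their effective nonlinearity $F_\sigma=\sigma''-\sigma\sigma'-\sigma-\xi\sigma'$.

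For the lower bound we allow any measurable *update rule* $f_\tau=f_\tau(\xi_0,\dots,\xi_\tau)\in\mathbb R^m$. The rule may also use randomness that is independent of $W_0$ and the data. This covers inner networks of any depth trained on $\ell$ by any optimiser, since their gradients depend on a sample only through $\xi_\tau$. A rule is *memoryless* if $f_\tau$ depends only on $\tau$ and $\xi_\tau$. Any fixed inner network with any step-size schedule gives a memoryless rule.

## 3 Theoretical analysis of bottleneck denoisers

### 3.1 Width lowers the sample complexity

We begin with a heuristic. A single neuron with overlap $\alpha$ needs about $d/\alpha^{2(k-2)}$ samples to double it, and initially $\alpha\approx d^{-1/2}$. Split $\xi=(\xi_1,\xi_c)$ with $\xi_c\in\mathbb R^{m-1}$. The energy $|\xi_c|^2$ contains $y^2$ with weight about $m/d$, and it fluctuates by about $\sqrt m$. It is therefore as informative as a squared activation with overlap
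$$r=m^{1/4}d^{-1/2}.$$
A neuron gated by this energy should need $d/r^{2(k-2)}=n^*$ samples.

To build the gate, let $P^\diamond$ denote the polynomial obtained from a polynomial $P$ by replacing each monomial $\prod_l a_l^{i_l}$ with $\prod_l h_{i_l}(\xi_l)$. Let $\iota\in\{1,2\}$ have the parity of $k$, and define
$$P(a)=a_1^k+a_1^\iota\rho^{k-\iota},\qquad\rho^2=\frac{|a_c|^2}{\sqrt m},\qquad g=-c_0\operatorname{sign}(\kappa_k)\nabla P^\diamond.\tag{2}$$
For $k=4$, this gives $P^\diamond(\xi)=h_4(\xi_1)+h_2(\xi_1)(|\xi_c|^2-m+1)/\sqrt m$.

**Theorem 1 (Positive result).** *Let $c_0>0$ be a sufficiently small constant, depending only on the law of $y$. Let $\log^3d\le m=o(d)$ and $n=\omega(n^*\log^2d)$. Run pSGD with the inner network (2) and any step size satisfying*
$$\frac{\log d}{n}\sqrt{\frac{n^*}{d}}\ll\eta\ll\frac1{\sqrt{nd}}.$$
*Then the first row $w_{1,n}$ of $W_n$ satisfies $|w_{1,n}\cdot v|\to1$ in probability.*

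For $m<\log^3d$, the one-neuron rate already equals $n^*$ up to logarithms. Taking $m=\lfloor d/\log d\rfloor$ gives $d^{k/2}\operatorname{polylog}d$ samples, for odd as well as even $k$.

The gate is a partial trace in the sense of [3], restricted to the bottleneck. The rate coincides with that of Damian et al. [4] for supervised SGD smoothed at radius $m^{1/4}$. Our proof uses the drift and martingale decomposition of [2].

### 3.2 No inner network does better

**Theorem 2 (Negative result).** *Fix $\epsilon>0$. Let $1\le m\le d^{1-\epsilon}$ and $n\le d^{-\epsilon}n^*$. Assume one of the following.*

- **(M)** *The update rule is memoryless and $|f_\tau|\le1/d$.*
- **(A)** *The update rule is arbitrary and $n\le d^{-\epsilon}(d/m)^k$. This inequality is automatic when $m\le d^{2/(k+2)}$.*

*Then for every $\delta>0$, with probability tending to one uniformly over such rules,*
$$\max_{\tau\le n}|W_\tau v|\le d^{\delta}\sqrt{m/d}.$$

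The steps in Theorem 1 satisfy $|f_\tau|\le1/d$ with probability tending to one (Appendix A.2). The two theorems therefore identify the optimal exponent in class (M) at every width $m=d^\mu$ with $0<\mu<1$. For $\mu\le2/(k+2)$, they identify it among all update rules.

At $m=1$, case (A) removes the step-size restriction and all assumptions on the activation from the $d^{k-1}$ lower bound of [1], at the price of a factor $d^\epsilon$. The activation may even be retrained after every sample.

While the bound of Theorem 2 holds with $\delta$ small, the law of $Wx$ has $\chi^2$-divergence $O(|Wv|^{2k})=o(1)$ from $\mathcal N(0,I_m)$; see (6). The bottleneck activations on the data and on their Gaussian clone are then asymptotically indistinguishable.

The idea of the proof is as follows. Put $b=\sqrt d\,Wv$. Re-orthonormalisation damps $b$ in exactly the directions in which the rule injects signal. As a result, the leading signal accumulated over $n$ steps is a linear image of the tensors $b^{\otimes(k-1)}$, with total gain at most $\sqrt{n/d^{k-1}}$, whatever the rule. The Euclidean length of $b$ is $\sqrt m$, but its replica norm is only $m^{1/4}$. In that norm the signal is a small perturbation as long as
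$$\sqrt{n/d^{k-1}}\;m^{(k-1)/4}\ll m^{1/4},$$
that is, as long as $n\ll n^*$.

### 3.3 The role of depth

The network (2) combines activations before applying a further nonlinearity. A two-layer tied autoencoder cannot do this.

**Proposition 3.** *Let $g(\xi)=(\sigma(\xi_1),\dots,\sigma(\xi_m))$, where $\sigma\in C^2$ is odd and $\sigma',\sigma''$ are bounded. Fix $\epsilon>0$, and let $m\le d^{1-\epsilon}$, $md\le n\le d^{k-1-\epsilon}$ and $\eta\le1/\sqrt{nd}$. Then for every $\delta>0$, pSGD satisfies $\max_{\tau\le n}\|W_\tau v\|_\infty\le d^{\delta-1/2}$ with probability tending to one.*

For example, take $k=4$ and $m=\sqrt d$. The gated denoiser succeeds with about $d^{5/2}$ samples. In the same step-size regime, the two-layer denoiser of equal width still fails at $d^{3-\epsilon}$.

## 4 Concluding perspectives

The thresholds $d^{k-1}$ and $d^{k/2}$ are the two ends of one law, governed by the number of directions that the denoiser can process jointly.

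The results have several limits. They concern one hidden direction, orthonormal weights and updates of the form (1), so they do not cover momentum or Adam applied to $W$ itself. The network (2) depends on $k$ and on the sign of $\kappa_k$. The upper and lower bounds match in the exponent only. For adaptive rules with $m>d^{2/(k+2)}$, we prove only the lower bound $d^{-\epsilon}(d/m)^k$, and the exact threshold there remains open.

## A Details of the analysis and proofs

### A.1 Notation and the overlap dynamics

Constants $c,C$ may depend on the law of $y$, on fixed parameters and on moment orders. They never depend on $d,m,n$ or on the update rule in Theorem 2. We write $\gamma=\mathcal N(0,I_m)$ and $H_i$ for the Hermite tensors, defined by $e^{\lambda\cdot\xi-|\lambda|^2/2}=\sum_i\langle\lambda^{\otimes i},H_i(\xi)\rangle/i!$.

We use two standard inequalities.

- **Gaussian hypercontractivity.** A Hilbert-valued polynomial of bounded degree in Gaussian variables has $L^j$ norm at most $C$ times its $L^2$ norm, in every dimension.
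- **Burkholder–Rosenthal.** For martingale differences $\beta_s$ and $j\ge2$,
$$\mathbb E\max_\tau\Big|\sum_{s<\tau}\beta_s\Big|^j\le C\,\mathbb E\Big(\sum_s\mathbb E[\beta_s^2\mid\text{past}]\Big)^{j/2}+C\sum_s\mathbb E|\beta_s|^j.$$
In particular, a sum of $n$ differences has $L^j$ norm at most $C\sqrt n\max_s\|\beta_s\|_{L^j}$.

Let $a=Wv$, $p=|a|^2$ and $N=v\cdot\bar x$. Choose a unit vector $\bar v$, orthogonal to the rows of $W$, with $(I-W^\top W)v=\sqrt{1-p}\,\bar v$. Put $Z=\bar v\cdot x$. Then
$$N=\sqrt{1-p}\,Z,\qquad|\bar x|^2=Z^2+\chi,$$
where $\chi\sim\chi^2_{d-m-1}$ is independent of $(\xi,Z)$ and of the past.

Write $f=|f|e$ with $e$ a unit vector. Since $\tilde W\tilde W^\top=I+|\bar x|^2ff^\top$, one step of (1) maps $a$ to
$$a^+=a+Nf-A\,(ee^\top a+Nf),\qquad A=1-(1+|f|^2|\bar x|^2)^{-1/2}.\tag{3}$$

The law of $(\xi,Z)$ depends only on $a$. Integrating over $x^\perp$ gives
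$$\mathbb E\,e^{\lambda\cdot\xi+sZ-|\lambda|^2/2-s^2/2}=\sum_j\frac{\kappa_j}{j!}\big(\lambda\cdot a+s\sqrt{1-p}\big)^j,$$
and hence
$$\mathbb E[H_i(\xi)h_q(Z)]=\kappa_{i+q}(1-p)^{q/2}a^{\otimes i}.\tag{4}$$

Let $Z_0$ be an independent standard normal variable. Since $\kappa_j=\mathbb E(y+\mathrm iZ_0)^j$, we have $|\kappa_j|\le(C\sqrt j)^j$. Also $\|\langle a^{\otimes i},H_i\rangle\|^2_{L^2(\gamma)}=i!\,p^i$. So for $p$ below a constant, the series
$$D_q(\xi)=(1-p)^{q/2}\sum_{i\ge0}\frac{\kappa_{i+q}}{i!}\langle a^{\otimes i},H_i(\xi)\rangle$$
converges in $L^2(\gamma)$. Comparing Laplace transforms gives
$$\mathbb E[\varphi(\xi)h_q(Z)]=\mathbb E_\gamma[\varphi D_q]\tag{5}$$
for measurable $\varphi$ of polynomial growth. Thus $D_0$ is the density of $\xi$ relative to $\gamma$, we have $\mathbb E[h_q(Z)\mid\xi]=D_q/D_0$, and
$$\|D_0-1\|^2_{L^2(\gamma)}\le Cp^k.\tag{6}$$

### A.2 Proof of Theorem 1

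**Step 1: the drift.** The map $\diamond$ commutes with derivatives and rotations. The polynomials $(a_1^i\rho^{2l})^\diamond$ form an orthogonal basis of the polynomials invariant under orthogonal maps of $\xi_c$. Their squared norms in $L^2(\gamma)$ are
$$i!\,2^l\,l!\,m^{-l}\prod_{s<l}(m-1+2s)\asymp1.$$
By hypercontractivity, $|\nabla P^\diamond|^2$ is bounded in $L^2(\gamma)$. It is also even in $\xi_1$. Therefore
$$\tfrac12|\nabla P^\diamond|^2=\sum_{i+2l\le2k-2}q_{il}\,(a_1^i\rho^{2l})^\diamond,$$
with $|q_{il}|\le C$ and only even $i$.

Since $(\xi\cdot\nabla-\Delta)P^\diamond=kP^\diamond$, we have $\ell=\frac12c_0^2|\nabla P^\diamond|^2-c_0k\operatorname{sign}(\kappa_k)P^\diamond$. Equation (4) with $q=1$ now gives
$$\mathbb E[NF]=(1-p)\nabla U(a),\qquad U=c_0k|\kappa_k|P-c_0^2\sum_{i+2l\ge k}\kappa_{i+2l}\,q_{il}\,a_1^i\rho^{2l}.$$

Put $R=|a_1|+\rho\le2$. The derivative $\partial_1P$ is comparable to $a_1^{\iota-1}R^{k-\iota}$ and has the same sign. The $\partial_1$-derivative of the sum is $O(|a_1|R^{k-2})$, because $i$ is even. For small $c_0$, therefore,
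$$\partial_1U\asymp a_1^{\iota-1}R^{k-\iota}\ \text{ (with the same sign)},\qquad|\nabla_cU|\le Cm^{-1/2}|a_c|R^{k-2}.\tag{7}$$

**Step 2: the noise.** Under $\gamma$, all moments of $|F|$ are bounded. By rotation invariance in $\xi_c$ and hypercontractivity,
$$\|F\cdot a\|_{L^j}\le C\big(|a_1|+|a_c|/\sqrt m\big).$$
These bounds also hold under the data law. Indeed, any polynomial $Q$ of bounded degree satisfies $\mathbb EQ(x)^2\le C\,\mathbb E_{\mathcal N(0,I_d)}Q^2$: condition on $x^\perp$ and compare two quadratic forms on a finite-dimensional space of polynomials in $y$.

In particular, since $n\ge n^*\ge d^{3/2}$, the probability that some step has $|f_\tau|>1/d$ is at most $Cn(d/n)^{4}\to0$.

By (3) and $A\le|f|^2|\bar x|^2$,
$$a_{\tau+1}-a_\tau=\eta(1-p_\tau)\nabla U(a_\tau)+(M_{\tau+1}-M_\tau)+\mathfrak e_\tau.$$
Here $M$ is a martingale with $M_0=0$ and $\mathbb E|M_n|^2\le Cn\eta^2$, and
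$$\mathbb E\big[|\mathfrak e_\tau|\mid\text{past}\big]\le C\eta^2d\big(|a_{1,\tau}|+|a_{c,\tau}|/\sqrt m+\eta\big).$$

Let $\alpha_\tau=|a_{1,\tau}|+d^{-1/2}$, and let $T$ be the first time that $|a_{c,\tau}|>2\sqrt m\,\alpha_\tau$. Since $r^{k-2}=\sqrt{d/n^*}$, we can choose $\zeta\to0$ slowly enough that
$$\zeta\ge\log^{-1/4}d,\qquad\eta\sqrt{nd}\ll\zeta^2,\qquad\zeta n\eta r^{k-2}\gg\log d.$$
By the inequalities of Doob and Markov, and the law of $a_0$, the following hold with probability tending to one:
$$\max_{\tau\le n}|M_\tau|\le\frac{\zeta^2}{\sqrt d},\qquad\sum_{\tau<T\wedge n}\frac{|\mathfrak e_\tau|}{\alpha_\tau}\le\zeta^2,\qquad\frac\zeta{\sqrt d}\le|a_{1,0}|\le r,\qquad|a_{c,0}|=(1+o(1))\sqrt{\frac md}.$$
We work on this event, with $\tau\le T\wedge n$. For even $k$, the symmetry $w_1\mapsto-w_1$ lets us assume $a_{1,0}>0$.

**Step 3: the first overlap is almost monotone.** Let $\mu_\tau=\eta(1-p_\tau)\partial_1U(a_\tau)$ and $u_\tau=a_{1,\tau}-M_{1,\tau}$. Each increment $u_{s+1}-u_s=\mu_s+\mathfrak e_{1,s}$ is $o(\alpha_s)$. The mean value theorem gives weights $\beta_s\in[\frac12,2]$ such that
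$$\operatorname{arsinh}(\sqrt d\,u_\tau)=\operatorname{arsinh}(\sqrt d\,a_{1,0})+\sum_{s<\tau}\beta_s\frac{\mu_s}{\alpha_s}+O(\zeta^2).$$
For odd $k$, (7) gives $\mu_s\ge0$. For even $k$, induction with this identity gives $a_{1,s}\ge\zeta/(2\sqrt d)$, so that $\mu_s\ge0$ and $a_{1,s}\ge\zeta\alpha_s/3$. In both cases,
$$\sum_{s<\tau}\frac{\mu_s}{\alpha_s}\le C\log d,\qquad a_{1,\tau}\ge a_{1,s}-C\zeta^2\alpha_s\quad(s\le\tau).\tag{8}$$
It follows that $a_{1,\tau}\ge-2r$ and that $\alpha_s\le C(\alpha_\tau+r)$ for $s\le\tau$. Hence
$$\sum_{s<\tau}|\mathfrak e_s|\le C\zeta^2(\alpha_\tau+r),\qquad\sum_{s<\tau}\mu_s\le C(\alpha_\tau+r).$$

**Step 4: the other overlaps stay small.** By (7), the drift of $a_c$ at step $s$ has norm at most $Cm^{-1/4}\mu_s$ for odd $k$. For even $k$ it has norm at most $C\zeta^{-1}m^{-1/2}|a_{c,s}|\,\mu_s/\alpha_s$. Since $\zeta^{-1}m^{-1/2}\log d\to0$, summing gives
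$$\max_{s\le\tau}|a_{c,s}-a_{c,0}|\le o(\alpha_\tau+r)+o(1)\max_{s\le\tau}|a_{c,s}|.$$
Thus $|a_{c,\tau}-a_{c,0}|=o(\alpha_\tau+\sqrt{m/d})$. This rules out $\tau=T$, so $T>n$. It also shows that $|a_{c,\tau}|=o(1)$. Finally $R_\tau\ge r/2$ for all $\tau\le n$, because $\rho_\tau=(1+o(1))r$ whenever $|a_{1,\tau}|\le r$.

**Step 5: recovery.** Suppose $a_{1,n}\le1-\epsilon'$ for a fixed $\epsilon'\in(0,1)$. By (8) and Step 4, $1-p_s\ge\epsilon'/4$ for all $s\le n$. Then (7) gives $\mu_s/\alpha_s\ge c\epsilon'\zeta\eta r^{k-2}$. Summing over $s<n$ contradicts (8) for large $d$. ∎

### A.3 Replica norms

Let $\mathcal G$ be a $\sigma$-field. A prime denotes a copy of the whole experiment that is conditionally independent given $\mathcal G$. For a Hilbert-valued $X$ and even $j\ge2$, define
$$\|X\|_{(j)}=\big\|\langle X,X'\rangle\big\|_{L^j}^{1/2},\qquad\text{so that}\qquad\|X\|_{(j)}^{2j}=\mathbb E\big|\mathbb E[X^{\otimes j}\mid\mathcal G]\big|^2.$$
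Moments of replica overlaps are familiar from low-degree calculations [10]. Here we use them as norms on trajectories.

**Lemma 4.**

(a) *The triangle inequality holds for $\|\cdot\|_{(j)}$, and $\|X\|_{(j)}\le\|X\|_{L^{2j}}$.*

(b) *If $L$ is a $\mathcal G$-measurable linear map of norm at most $\Lambda$, then $\|LX\|_{(j)}\le\Lambda\|X\|_{(j)}$.*

(c) *$\|X^1\otimes\dots\otimes X^J\|_{(j)}\le\prod_l\|X^l\|_{(jJ)}$.*

(d) *In dimension $D$, $\|X\|_{L^j}^2\le\big\||X||X'|\big\|_{L^j}\le\sqrt D\,\|X\|_{(j)}^2$.*

(e) *If $X\in\mathbb R^m$ and $\mathbb E[(\theta\cdot X)^j\mid\mathcal G]\le\Lambda^j$ for all unit vectors $\theta$, then $\|X\|_{(j)}\le\Lambda m^{1/4}$.*

*Proof.* Write $\mu_X=\mathbb E[X^{\otimes j}\mid\mathcal G]$.

(a) We have $\mathbb E\langle X,Y'\rangle^j=\mathbb E\langle\mu_X,\mu_Y\rangle\le\|X\|_{(j)}^j\|Y\|_{(j)}^j$. Expand $\langle X+Y,X'+Y'\rangle$ and apply Minkowski's inequality. The second claim follows from Cauchy–Schwarz.

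(b) We have $\mu_{LX}=L^{\otimes j}\mu_X$.

(c) This is Hölder's inequality.

(d) We have $\mathbb E[|X|^j\mid\mathcal G]=\langle\mu_X,I^{\otimes j/2}\rangle\le D^{j/4}|\mu_X|$. Square and take expectations. The first inequality is Jensen's.

(e) Conditioning on $X'$ gives $\mathbb E[\langle X,X'\rangle^j\mid\mathcal G]\le\Lambda^j\,\mathbb E[|X'|^j\mid\mathcal G]\le\Lambda^{2j}m^{j/2}$. ∎

### A.4 Proof of Theorem 2

We may assume $\delta\le\epsilon/(8k)$. Set
$$b_s=\sqrt d\,a_s,\qquad T=\min\{s:|b_s|>d^\delta\sqrt m\},\qquad\varsigma=d^{2\delta}\sqrt{m/d}.$$
We must show that $T>n$ with probability tending to one. Note that $d^{-1/2}\le\varsigma\le d^{-\epsilon/4}$, and that $n\varsigma^{2k}\le d^{-\epsilon/2}$ in case (A).

Condition on the rule's own randomness and on all the $\chi_s$. This leaves the conditional law of $(\xi_s,Z_s)$ given the past unchanged. Outside an event of probability $ne^{-cd}$, every $\chi_s$ lies in $[d/2,2d]$, and we assume this.

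**Step 1: a common setting for both cases.** In case (A) we pass to a reference process. In it the $\xi_s$ are i.i.d. with law $\gamma$, independent of $b_0$, and each $Z_s$ is drawn from its original conditional law given $(b_s,\xi_s)$. By the chain rule and (6), the relative entropy of the original process with respect to the reference, both stopped at $T\wedge n$, is at most $Cn\varsigma^{2k}\to0$. By Pinsker's inequality it suffices to treat the reference process.

- In case (A), let $\mathcal G=\sigma(\xi_0,\dots,\xi_{n-1})$, and let $\mathsf E_s$ denote evaluation at $\xi=\xi_s$. The randomness outside $\mathcal G$ consists of $b_0$ and independent uniform variables that generate the $Z_s$. A process is *causal* if its value at time $s$ does not depend on $\xi_s,\xi_{s+1},\dots$
- In case (M), let $\mathcal G$ be trivial, and let $\mathsf E_s$ denote integration over $\xi\sim\gamma$. Every process counts as causal.

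Inside $\mathsf E_s$, the vectors $f$ and $e$ are those of step $s$. In both cases, let $\mathcal H_s$ be generated by $\mathcal G$, $b_0$ and $(\xi_u,Z_u)_{u<s}$.

**Step 2: expansion of one step.** Fix $s<T$ and let $\mathcal E=\{|a\cdot\xi|\le\varsigma\}$. Since $|a|\le d^{-\delta}\varsigma$, the event $\mathcal E^c$ has probability at most $2e^{-cd^{2\delta}}$, under $\gamma$ and under the data law.

On $\mathcal E$,
$$|\langle a^{\otimes i},H_i(\xi)\rangle|=\big|\mathbb E_{Z_0}(a\cdot\xi+\mathrm i|a|Z_0)^i\big|\le(2\varsigma\sqrt i)^i.$$
The $i$-th term of $D_q$ is therefore at most $C_q(C\varsigma)^i$. So on $\mathcal E$,
$$D_0=1+O(\varsigma^k),\qquad D_q=O\big(\varsigma^{(k-q)_+}\big)\quad(q\ge1),\tag{9}$$
and every conditional moment of $Z$ given $\xi$ is bounded.

By (3), the increment $V=b_{s+1}-b_s$ is
$$V=e\Big[-A(\chi+Z^2)\,(e\cdot b)+B(\chi+Z^2)\sqrt{1-p}\,Z\Big],$$
where $A(u)=1-(1+u|f|^2)^{-1/2}$ and $B(u)=\sqrt d\,|f|(1+u|f|^2)^{-1/2}$. In particular $|V|\le2\sqrt d$.

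Let $\omega=\min(1,\sqrt d\,|f|)$. For $u\ge d/2$ we have $|f|^2/(1+u|f|^2)\le2\omega^2/d$. Hence
$$A(\chi)\asymp\omega^2,\qquad|A^{(l)}(u)|\le C\omega^2d^{-l}\ \ (l\ge1),\qquad|B^{(l)}(u)|\le C\omega d^{-l}\ \ (l\ge0).$$
Define $\bar A=\sum_{l=0}^kA^{(l)}(\chi)\,\mathbb E[Z_0^{2l}]/l!$. For large $d$,
$$c\omega^2\le\bar A\le\min(C\omega^2,\tfrac32),\qquad|V+\bar Aee^\top b|\le C\omega(1+Z^2).\tag{10}$$
In case (M) we have $\omega|b|\le1$, so also $|V|\le C\omega(1+Z^2)$.

Now Taylor-expand $A$ and $B$ at $\chi$ through order $k$. Write the powers of $Z$ in the Hermite basis and use $D_0\,\mathbb E[h_q(Z)\mid\xi]=D_q$. Truncate each $D_q$ at $i=\lceil4(k+1)/\epsilon\rceil$. On $\mathcal E$ this gives
$$D_0\,\mathbb E[V\mid\xi]=-\bar Aee^\top b+\omega e\,\Theta_s(b,\xi)+\omega e\,O(d^{-k}).$$
The term with $\bar A$ collects the contributions with $i=q=0$. The function $\Theta_s$ is a sum of boundedly many terms
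$$u_s\,d^{-h/2}\,\big(|b|^2/d\big)^{\beta}\,(e\cdot b)^\nu\,\langle b^{\otimes i},H_i(\xi)\rangle,\qquad\nu\in\{0,1\},\quad h\ge\max(i,\,k-1+\nu).\tag{11}$$
The exponents are bounded non-negative integers that do not depend on $s$. The coefficient $u_s$ is bounded and depends only on $|f|$ and $\chi_s$.

To verify (11), note that Taylor order $l$ gives $h=i+2l$, and that $\kappa_{i+q}\ne0$ forces $i+q\ge k$. Terms from $A$ have $\nu=1$ and even $q\le2l$. Terms from $B$ have $\nu=0$ and odd $q\le2l+1$. In both cases the total power of $1-p$ is an integer.

In case (A) we need $\mathbb E[V\mid\xi]$ itself. By (9) and $1/d\le\varsigma^2$, on $\mathcal E$ we have
$$\mathbb E[A(\chi+Z^2)\mid\xi]-\bar A=O(\omega^2\varsigma^{k-2}/d).$$
Multiplied by $|b|\le\sqrt d\,\varsigma$, this is $O(\omega\varsigma^k)$. Dividing the terms from $B$ by $D_0$ also costs $O(\omega\varsigma^k)$. So in case (A) we keep only the terms with $\nu=0$ in $\Theta_s$, and on $\mathcal E$,
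$$\mathbb E[V\mid\xi]=-\bar Aee^\top b+\omega e\,\Theta_s(b,\xi)+\omega e\,O(\varsigma^k).$$

Put $K_s=\mathsf E_s[\bar Aee^\top]$ and $\mathfrak m_s=1_{\mathcal E}V-\mathbb E[1_{\mathcal E}V\mid\mathcal H_s]$. In both cases, for $s<T$,
$$b_{s+1}=(I-K_s)b_s+\mathsf E_s[\omega e\,\Theta_s(b_s,\xi)]+\mathfrak m_s+\mathfrak r_s.\tag{12}$$
Set $\mathfrak m_s=\mathfrak r_s=0$ for $s\ge T$. In case (M), $\mathfrak r_s$ is $O(d^{-k})$ in every $L^j$. In case (A) it is such a term plus $\omega e\,O(\varsigma^k)$. The contributions of $\mathcal E^c$ are included here by Cauchy–Schwarz, since all the quantities involved have polynomially bounded moments.

**Step 3: damping controls the input.** Let $\Gamma_{\tau,s}=(I-K_{\tau-1})\cdots(I-K_{s+1})$, with $\Gamma_{\tau,\tau-1}=I$. These matrices are $\mathcal G$-measurable. Since $0\preceq K_s\preceq\frac32I$, they are contractions, and $K_s\preceq2(I-(I-K_s)^2)$. Telescoping gives $\sum_{s<\tau}\Gamma_{\tau,s}K_s\Gamma_{\tau,s}^\top\preceq2I$.

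With (10) and Cauchy–Schwarz, we obtain for unit vectors $\theta$ and scalar functions $\psi_s$
$$\sum_{s<\tau}\mathsf E_s\big[(\omega\,\theta^\top\Gamma_{\tau,s}e)^2\big]\le C,\qquad\Big|\sum_{s<\tau}\Gamma_{\tau,s}\mathsf E_s[\omega e\psi_s]\Big|^2\le C\sum_{s<\tau}\mathsf E_s[\psi_s^2].\tag{13}$$

For $\tau\le n$ define
$$G_\tau=\Gamma_{\tau,-1}b_0+\sum_{s<\tau}\Gamma_{\tau,s}(\mathfrak m_s+\mathfrak r_s),\qquad\mathcal T_\tau(X)=\sum_{s<\tau}\Gamma_{\tau,s}\mathsf E_s[\omega e\,\Theta_s(X_s,\xi)].$$
The process $G$ is causal, and $\mathcal T$ preserves causality. Let $X$ be the solution of the recursion $X_\tau=G_\tau+\mathcal T_\tau(X)$. By (12), $X_\tau=b_\tau$ for $\tau\le T\wedge n$. It therefore suffices to show that $\max_{\tau\le n}|X_\tau|\le d^\delta\sqrt m$ with probability tending to one.

We claim that for every even $j$,
$$\max_{\tau\le n}\|G_\tau\|_{(j)}\le Cm^{1/4}.\tag{14}$$

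- *Initial term.* Each projection $\theta\cdot b_0$ is distributed as $\sqrt d$ times a coordinate of a uniform unit vector. Lemma 4(b,e) applies.
- *Martingale term.* The vector $V$ is parallel to $e$. By (9), (10) and the sentence after (10), for all $j\ge2$,
$$\mathbb E\big[|\theta^\top\Gamma_{\tau,s}\mathfrak m_s|^j\mid\mathcal H_s\big]\le C\,\mathsf E_s\big[(\omega\,\theta^\top\Gamma_{\tau,s}e)^2\big].$$
In case (A) this uses that $1_{\mathcal E}\bar Aee^\top b$ is $\mathcal H_s$-measurable. Apply Burkholder–Rosenthal conditionally on $\mathcal G$, then (13) and Lemma 4(e).
- *Remainder.* By (13), its $L^{2j}$ norm is $O(nd^{-k})$, plus $O(\sqrt n\,\varsigma^k)$ in case (A). Both are $O(1)$, and Lemma 4(a) applies.

This proves (14).

**Step 4: the signal is small in replica norm.** A term (11) has degree $J=i+\nu+2\beta$ in $b$. Its contribution to $\mathcal T_\tau(X)$ is $\mathsf L_\tau\big((X_s^{\otimes J})_{s<\tau}\big)$, where the linear map $\mathsf L_\tau$ acts on tensors $(Y_s)$ in three stages.

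1. Contract $\beta$ pairs of indices and divide by $d^\beta$, to get $\tilde Y_s$. This map has norm at most $(\sqrt m/d)^\beta$.
2. Pair $i$ indices with $H_i$, to get a function $\psi_s$ of $\xi$, which is $\mathbb R^m$-valued if $\nu=1$. As a map into $L^2(\gamma)$, this has norm at most $\sqrt{i!}$.
3. Contract with $e$ if $\nu=1$, multiply by $u_sd^{-h/2}$, and form the sum in the second part of (13).

For causal $Y$, Lemma 4(b) and (13) give
$$\|\mathsf L_\tau Y\|_{(j)}^2\le Cd^{-h}\Big\|\sum_{s<\tau}\mathsf E_s[\psi_s\cdot\psi_s']\Big\|_{L^j}.$$
In case (M), Minkowski's inequality and Lemma 4(b) bound the last norm by $Cn\max_s\|\tilde Y_s\|_{(j)}^2$.

In case (A), the same bound holds for $\sum_s\mathbb E_\gamma[\psi_s\psi_s']$. By causality, the terms $\psi_s(\xi_s)\psi_s'(\xi_s)-\mathbb E_\gamma[\psi_s\psi_s']$ are martingale differences when the $\xi_s$ are revealed one at a time. By hypercontractivity and Lemma 4(d), each has $L^j$ norm at most
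$$C\big\||\tilde Y_s||\tilde Y_s'|\big\|_{L^j}\le Cm^{i/2}\|\tilde Y_s\|_{(j)}^2.$$
Their sum thus has $L^j$ norm at most $C\sqrt n\,m^{i/2}\max_s\|\tilde Y_s\|_{(j)}^2$.

Combining these estimates and using $m\le d$,
$$m^{(J-1)/2}\|\mathsf L_\tau Y\|_{(j)}^2\le C\Big(n\,d^{-h}m^{(i+\nu-1)/2}+1_{\rm(A)}\sqrt n\,d^{-h}m^i\Big)\max_s\|Y_s\|_{(j)}^2.$$
By the constraints in (11), the first term in parentheses is at most
$$n\,(\sqrt m/d)^{k-1+\nu}m^{(\nu-1)/2}\le n/n^*\le d^{-\epsilon}.$$
The second is at most $\sqrt n\,(m/d)^{k-1}\le d^{-\epsilon/2}$. Hence, for every causal $Y$ and even $j$,
$$\max_\tau\|\mathsf L_\tau Y\|_{(j)}\le Cd^{-\epsilon/4}m^{(1-J)/4}\max_s\|Y_s\|_{(j)}.\tag{15}$$

**Step 5: Picard iteration and stability.** Lemma 4(c) raises the moment order, so (15) is not a contraction in any single norm. We first construct an approximate solution and then compare it with $X$.

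Let $X^{(0)}=G$ and $X^{(l+1)}=G+\mathcal T(X^{(l)})$. Apply (14), (15) and Lemma 4(a,c), telescoping differences of tensor powers. Induction on $l$ gives, for all even $j$,
$$\max_\tau\|X^{(l)}_\tau\|_{(j)}\le C_{l,j}\,m^{1/4},\qquad\max_\tau\|X^{(l+1)}_\tau-X^{(l)}_\tau\|_{(j)}\le C_{l,j}\,m^{1/4}d^{-l\epsilon/4}.$$
Fix $l\ge4(k+1)/\epsilon$ and write $\hat X=X^{(l)}$.

Let $T'$ be the first time that $|X_\tau-\hat X_\tau|>1$. Define the causal processes
$$E_\tau=(X_\tau-\hat X_\tau)1_{\tau<T'},\qquad\hat E=X^{(l+1)}-\hat X+\mathcal T(\hat X+E)-\mathcal T(\hat X).$$
For $\tau\le T'\wedge n$ we have $\hat E_\tau=X_\tau-\hat X_\tau$. Thus $E_\tau=\hat E_\tau1_{\tau<T'}$, and so $\|E_\tau\|_{(2)}\le\min(1,\|\hat E_\tau\|_{(2)})$.

Expand $(\hat X_s+E_s)^{\otimes J}-\hat X_s^{\otimes J}$ into tensor products $\Pi$, each with at least one factor $E_s$. Since $|E_s|\le1$,
$$|\langle\Pi,\Pi'\rangle|\le|E_s\cdot E_s'|\,\big(1+|\hat X_s\cdot\hat X_s'|\big)^{J-1}.$$
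All moments of $\hat X_s\cdot\hat X_s'/\sqrt m$ are bounded. Splitting on whether this variable exceeds $d^{\delta'}$ in absolute value gives, for any fixed $\delta'>0$,
$$\|\Pi\|_{(2)}\le C\big(d^{\delta'}\sqrt m\big)^{(J-1)/2}\|E_s\|_{(2)}+Cd^{-k}.$$
The degrees $J$ are bounded, so we can choose $\delta'$ with $\delta'J\le\epsilon/4$ for all of them. Then (15) yields
$$\max_\tau\|\hat E_\tau\|_{(2)}\le Cd^{-k}+Cd^{-\epsilon/8}\max_\tau\|E_\tau\|_{(2)}.$$
Hence $\max_\tau\|\hat E_\tau\|_{(2)}\le Cd^{-k}$, and Lemma 4(d) gives $\mathbb E|\hat E_\tau|^2\le C\sqrt m\,d^{-2k}$.

Since $n\le d^{k-1}$, a union bound shows that $|\hat E_\tau|\le1$ for all $\tau\le n$ with probability tending to one. On this event $T'>n$, so $|X_\tau-\hat X_\tau|\le1$ throughout.

Finally, Lemma 4(d) gives $\|\hat X_\tau\|_{L^j}\le C\sqrt m$ for every even $j$. Taking $j$ large and applying another union bound, we get $\max_{\tau\le n}|X_\tau|\le d^\delta\sqrt m$ with probability tending to one. ∎

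### A.5 Proof of Proposition 3

We may assume $\delta\le\epsilon/(4k)$. Stop the process when $\|a\|_\infty$ first exceeds $\bar\alpha=d^{\delta-1/2}$. Before that time, $p\le m\bar\alpha^2\to0$.

Here $F_j=F_\sigma(\xi_j)$, and $F_\sigma$ is odd with at most linear growth. In (3) we have $A=\frac12|f|^2(\chi+Z^2)+O(|f|^4|\bar x|^4)$. Hence
$$a_j^+-a_j=\eta NF_j-\tfrac12\eta^2\chi F_j\,(F\cdot a)+\mathfrak e_j,\qquad\|\mathfrak e_j\|_{L^q}\le C\big(\eta^2\sqrt m+\eta^3dm+\eta^4d^2m^{3/2}\big)$$
for every $q$.

Because $n\ge md$ and $\eta\le1/\sqrt{nd}$, the errors sum over $n$ steps to $O(\sqrt m/d)$ in $L^q$. The two main terms are $O(\eta)$ in $L^q$, so the running maximum of their martingale part is $O(d^{-1/2})$ in $L^q$. Take $q$ large and a union bound over $j$. With probability tending to one, the initial values, martingale parts and summed errors are all at most $d^{\delta/2-1/2}$.

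It remains to bound the drift. Apply (5), projecting $D_1$ onto functions of $\xi_j$ and $D_0$ onto functions of $(\xi_j,\xi_l)$. Since $\mathbb E_\gamma F_j=0$,
$$|\mathbb E[NF_j]|\le C|a_j|^{k-1},\qquad|\mathbb E[F_jF_l]|\le C\bar\alpha^k\quad(l\ne j).$$
The conditional mean of the two main terms is therefore at most
$$C\big(\eta\bar\alpha^{k-2}+\eta^2d\,(1+m\bar\alpha^k)\big)\|a\|_\infty\le\frac Cn\|a\|_\infty$$
in absolute value. Gronwall's inequality gives $\|a_\tau\|_\infty\le Cd^{\delta/2-1/2}<\bar\alpha$ for all $\tau\le n$ up to and including the stopping time. So the process is not stopped by time $n$. ∎
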